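# Penalty matrices for splitting augmented Lagrangian methods: exact criteria for parallel splitting and for up to four alternating blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks for which constraint matrices, with blocks of full column rank, some penalty matrix makes a splitting augmented Lagrangian method converge on every separable convex problem that has a KKT point. Matrix variables are allowed. For the parallel method with a convex combination step of constant length $\alpha\in(0,2)$, such a penalty exists if and only if $\alpha(4-\alpha)\rho<4$, where $\rho$ is a combinatorial density of the ranges of the blocks. For the direct extension of the alternating direction method, none exists if $\rho>2$. With at most four blocks, one exists whenever $\rho<2$, and in general exactly when an explicit linear system has a positive definite solution. Both of these sufficient conditions fail for five or more blocks.

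## 1. Introduction

Our model is the separable convex program

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b\Big\},\tag{1.1}$$

where each $A_i\in\mathbb R^{l\times n_i}$ has full column rank. The functions $\theta_i$ are closed, proper and convex, and they may take the value $+\infty$. We allow matrix variables $x_i\in\mathbb R^{n_i\times d}$, with $b\in\mathbb R^{l\times d}$. Put $A=(A_1,\dots,A_m)$, $n=\sum n_i$ and $\theta(x)=\sum\theta_i(x_i)$. An *instance* is a choice of $d$, $\theta$ and $b$ for which (1.1) has a KKT point.

A *penalty matrix* is a symmetric positive definite $H\in\mathbb R^{l\times l}$. It defines the augmented Lagrangian

$$L_H(x,\lambda)=\theta(x)-\langle\lambda,Ax-b\rangle+\tfrac12\|Ax-b\|_H^2 .$$

Its minimization can be split in the parallel way,

$$\tilde x_i^k=\arg\min_{x_i}L_H(x_1^k,\dots,x_{i-1}^k,x_i,x_{i+1}^k,\dots,x_m^k,\lambda^k),\tag{1.2}$$

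or in the alternating way,

$$\tilde x_i^k=\arg\min_{x_i}L_H(\tilde x_1^k,\dots,\tilde x_{i-1}^k,x_i,x_{i+1}^k,\dots,x_m^k,\lambda^k).\tag{1.3}$$

With $u=(x,\lambda)$, either iteration is completed by

$$\tilde\lambda^k=\lambda^k-H(A\tilde x^k-b),\qquad u^{k+1}=u^k-\alpha(u^k-\tilde u^k).\tag{1.4}$$

We call a scheme *convergent for $A$* if $u^k$ tends to a KKT point for every instance and every starting point.

Han, Yuan and Zhang [11] proposed the parallel scheme, with an adaptive step and an arbitrary penalty matrix. Their guaranteed step is of order $1/m$, whatever $H$ is. For scalar penalties, He, Hou and Yuan [12] obtained the range $\alpha<2(1-\sqrt{m/(m+1)})$ and showed that $\alpha=1$ can fail. Unit steps are known to be safe for nearly orthogonal blocks [5], or after changing the subproblems or the correction [13, 14]. The related method in [3] admits steps below $1/q$ when each equation involves at most $q$ blocks.

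The alternating scheme with $\alpha=1$ is the direct extension of the alternating direction method of multipliers (ADMM). It can diverge for $m=3$ [4], even with identity blocks [19]. Known guarantees use properties of the objective, such as strong convexity [10], or special constraints, such as orthogonal blocks [4] or consensus along the edges of a graph [18]. For two blocks, matrix penalties have been optimized to improve the rate [9].

The freedom in $H$ left open by [11] suggests a question that we have not seen studied: *for which $A$ can the penalty matrix alone secure convergence, and with what step?* Let $R_i$ be the range of $A_i$, and define the *density*

$$\rho=\max_{V\ne\{0\}}\frac{\sum_{i=1}^m\dim(V\cap R_i)}{\dim V}\in[1,m],\tag{1.5}$$

where $V$ runs over the subspaces of $\mathbb R^l$. We prove the following.

- For $\alpha\in(0,2)$, some $H$ makes the parallel scheme convergent for $A$ if and only if $\alpha<2(1-\sqrt{1-1/\rho})$. Thus $\rho$ replaces $m+1$ in the range of [12]. The correction can be dropped exactly when $\rho<4/3$.
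- If $\rho>2$, no pair $(H,\alpha)$ makes the alternating scheme convergent for $A$. For $m\le4$, a semidefinite feasibility problem decides whether such a pair exists. It exists whenever $\rho<2$, and when it exists one can take $\alpha=1$.
- For every $m\ge5$, neither $\rho<2$ nor the semidefinite condition is sufficient. For $m\ge9$, there are constraints for which some $H$ makes the uncorrected parallel scheme convergent, while no pair $(H,\alpha)$ does so for the alternating scheme.

The order of the blocks is fixed throughout. The counterexamples for the alternating scheme use $d>1$, or vector variables with repeated copies of $A$ (Proposition 5.2).

Section 2 fixes notation. Sections 3 and 4 treat the parallel and alternating schemes. Section 5 gives examples, including those with five or more blocks, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Some notation

Matrices carry the trace inner product. Write

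$$G=A^THA=D+U+U^T,$$

with $D$ block diagonal and $U$ strictly block upper triangular. Let $\Pi_i$ be the $H$-orthogonal projection onto $R_i$, and set

$$\omega(H)=\lambda_{\max}\Big(\sum_i\Pi_i\Big)=\lambda_{\max}(D^{-1}G).$$

An *arrangement* $\mathcal E=(E;R_1,\dots,R_m)$ is a finite-dimensional real space with $m$ subspaces, possibly zero. A *morphism* is a linear map $C:E\to E'$ with $CR_i\subset R_i'$ for all $i$. A subspace $V\subset E$ carries the arrangement $(V;V\cap R_i)$. Put

$$K=\Big\{y\in R_1\times\dots\times R_m\ \Big|\ \sum_i y_i=0\Big\}.$$

For the arrangement defined by $A$, we identify $K$ with $\ker A$ through $y_i=A_ix_i$.

### 2.2. Variational characterization

The KKT conditions are $A^T\lambda\in\partial\theta(x)$ and $Ax=b$. Given (1.4), the subproblems (1.2) and (1.3) are equivalent, respectively, to

$$A^T\tilde\lambda^k+(G-D)(\tilde x^k-x^k)\in\partial\theta(\tilde x^k),\tag{2.1}$$

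$$A^T\tilde\lambda^k+U(\tilde x^k-x^k)\in\partial\theta(\tilde x^k).\tag{2.2}$$

The graph of $\partial\theta$ is closed. Hence, if $u^k-\tilde u^k\to0$, every cluster point of $\{u^k\}$ is a KKT point.

We use two changes of variables. To *normalize* is to replace $A_i$ by $H^{1/2}A_i(A_i^THA_i)^{-1/2}$, after which $H=I$ and $D=I$. To *center* at a KKT point $u^*$ is to subtract $u^*$ from the iterates and replace $\theta$ by $\theta(\cdot+x^*)-\langle A^T\lambda^*,\cdot\rangle$. After this, $b=0$ and $0\in\partial\theta(0)$.

## 3. The parallel splitting method

We first fix $H$. The energy in the next proof is a step-dependent version of the one in [11, Lemma 4.3]. For $\alpha=1$, the threshold corresponds to the factor $3/4$ of [14].

**Lemma 3.1.** *For $\alpha\in(0,2)$, the parallel scheme is convergent for $A$ if and only if $\alpha(4-\alpha)\omega(H)<4$. Otherwise it fails already for $d=1$, $\theta=0$ and $b=0$.*

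*Proof.* Normalize, and put $c=1-\alpha/2$ and $\omega=\omega(H)$. The stated inequality says that $W=I-(1-c^2)G\succ0$.

Assume this, and center at any KKT point. Let $\delta=\tilde x^k-x^k$, and let $(\bar x,\bar\lambda)$ be the midpoint of $u^k$ and $u^{k+1}$. Then $\tilde x^k=\bar x+c\delta$ and $\tilde\lambda^k=\bar\lambda-cA\tilde x^k$. Monotonicity and (2.1) give

$$\begin{aligned}0&\le\langle A\tilde x^k,\tilde\lambda^k\rangle+\langle\tilde x^k,(G-I)\delta\rangle\\&=\langle A\tilde x^k,\bar\lambda\rangle-\langle\bar x,(W+c^2G)\delta\rangle-c\|A\bar x\|^2-c\|\delta\|_W^2 .\end{aligned}$$

Set $\Psi(u)=\|\lambda\|^2+\|x\|^2_{W+c^2G}$. Multiplying by $2\alpha$ yields

$$\Psi(u^{k+1})\le\Psi(u^k)-2\alpha c\big(\|A\bar x\|^2+\|\delta\|_W^2\big).$$

Thus $\{u^k\}$ is bounded and $u^k-\tilde u^k\to0$. Centering at a cluster point proves convergence.

Conversely, take $\theta=0$, $b=0$ and $v\neq0$ with $Gv=\omega v$. On the plane $x=s_1v$, $\lambda=s_2Av$, the map $u\mapsto u-\tilde u$ has the matrix

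$$\begin{pmatrix}\omega&-\omega\\1-\omega&\omega\end{pmatrix}.$$

Its characteristic polynomial $s^2-2\omega s+\omega$ equals $(4-\alpha(4-\alpha)\omega)/\alpha^2$ at $s=2/\alpha$. If this value is nonpositive, there is a real eigenvalue $s\ge2/\alpha$. The iteration then has the eigenvalue $1-\alpha s\le-1$. ∎

Next we minimize $\omega(H)$. This is a one-sided form of putting subspaces in isotropic position, and the log-determinant argument below follows that literature [1, 2, 7]. The iteration is a block version of the regularized Tyler iteration [16].

**Algorithm 3.1** (construction of the penalty matrix).

*Step 0.* Choose a target $\sigma>0$ and set $H=\sigma I$.

*Step 1.* If $\omega(H)<\sigma$, stop.

*Step 2.* Replace $H$ by the matrix below and return to Step 1:

$$\Phi(H)=\sigma\Big(I+\sum_iA_i(A_i^THA_i)^{-1}A_i^T\Big)^{-1}.$$

**Lemma 3.2.** *Every penalty matrix satisfies $\omega(H)\ge\rho$. If $\sigma>\rho$, Algorithm 3.1 stops after finitely many steps.*

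*Proof.* If $\Pi_V$ is the $H$-orthogonal projection onto $V$, then

$$\omega(H)\dim V\ge\sum_i\operatorname{tr}(\Pi_V\Pi_i)\ge\sum_i\dim(V\cap R_i).$$

This proves the first assertion.

Let $\sigma>\rho$. We show that

$$f(H)=\operatorname{tr}H+\sum_i\log\det(A_i^THA_i)-\sigma\log\det H$$

attains its infimum over $H\succ0$. Take a minimizing sequence, with eigenvalues $h_1\le\dots\le h_l$. Pass to a subsequence whose orthogonal eigenvector matrices converge to some $O$. Let $V_j$ be the span of the first $j$ columns of $O$, and let

$$J_i=\{j\mid V_j\cap R_i\ne V_{j-1}\cap R_i\}.$$

Then $|J_i|=n_i$. In the basis $O$, the last nonzero coordinate of any nonzero vector of $R_i$ has its index in $J_i$. So the rows of $O^TA_i$ indexed by $J_i$ form a nonsingular matrix. By the Cauchy–Binet formula, there is $c_0>0$ such that eventually

$$\det(A_i^THA_i)\ge c_0\prod_{j\in J_i}h_j .$$

Let $c_j$ be the number of sets $J_i$ containing $j$. By (1.5), $c_1+\dots+c_j\le\rho j$. The numbers $\log(h_l/h_j)$ are nonnegative and nonincreasing in $j$, so summation by parts gives $\sum_j(c_j-\rho)\log(h_l/h_j)\le0$. Consequently

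$$f(H)\ge\sum_j\big(h_j-(\sigma-\rho)\log h_j\big)-(\rho l-n)\log h_l-\text{const}.$$

Since $\sigma>\rho$ and $\rho l\ge n$, all eigenvalues remain in a compact subset of $(0,\infty)$. A minimizer $H_*$ therefore exists, and stationarity says that $\Phi(H_*)=H_*$.

The map $\Phi$ preserves the semidefinite order, and $\Phi(H)\preceq\sigma I$. Its iterates from $\sigma I$ thus decrease and stay above $H_*$. They converge to a positive definite fixed point $H$, at which $\sum_i\Pi_i=\sigma I-H$. Hence $\omega(H)<\sigma$, and continuity of $\omega$ finishes the proof. ∎

Taking $\sigma=4/(\alpha(4-\alpha))$ in these two lemmas gives our first main result.

**Theorem 3.1.** *Let $\alpha\in(0,2)$. Some penalty matrix makes the parallel scheme convergent for $A$ if and only if*

$$\alpha(4-\alpha)\rho<4,\qquad\text{that is,}\qquad\alpha<2\big(1-\sqrt{1-1/\rho}\big).$$

*In that case Algorithm 3.1 finds one. The statement remains true if only vector variables are allowed.*

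*Remark 3.1.* The step $\alpha=1/\rho$ always satisfies this condition. If each equation involves at most $q$ blocks, the Cauchy–Schwarz inequality gives $\rho\le\omega(I)\le q$. When all $n_i=1$, $\lceil\rho\rceil$ is the least number of linearly independent sets into which the columns can be partitioned [6].

*Remark 3.2.* The density can be much smaller than $m$.

- For $m\ge l$ single columns in general position, $\rho=m/l$.
- For flows on a simple planar graph with one arc per block, Euler's formula gives $\rho<3$, so $\alpha=1/3$ is attainable. A scalar penalty forces $\alpha<4/\deg_{\max}$, because $\omega(I)\ge\deg_{\max}/2$.

Among the imaging models of [11], background extraction has $\rho=3$. Mixed noise removal has $\rho=2$, provided the blur does not annihilate constant images.

## 4. The alternating splitting method

For a symmetric form $H$ on an arrangement, define

$$\Omega_H(y,y')=\sum_{i<j}\big(\langle y_i,y_j'\rangle_H-\langle y_j,y_i'\rangle_H\big).$$

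We call $H$ *area-free* if $\Omega_H$ vanishes on $K\times K$. The name comes from the case $H=\xi\xi^T$. There $\Omega_H(y,y')$ is twice the signed area of the closed polygon with edges $(\xi^Ty_i,\xi^Ty_i')$. In matrix terms, the condition is

$$x^T(U-U^T)x'=0\qquad\text{for all }x,x'\in\ker A.\tag{4.1}$$

This is a homogeneous linear system in $H$.

The analysis has three parts:

1. Lemmas 4.1 and 4.2 show that convergence requires an area-free penalty to exist, and hence $\rho\le2$.
2. Lemma 4.3 gives a sufficient condition for convergence that is preserved when penalties are added.
3. Lemmas 4.4 and 4.5 meet that condition for four blocks by mapping the constraints into planes.

**Lemma 4.1.** *If $(E;R_i)$ has an area-free inner product, then $\sum_i\dim R_i\le2\dim E$. In case of equality, the reflections $S_i=I-2\Pi_i$ satisfy $S_m\cdots S_1=I$. In particular, an area-free penalty matrix can exist only if $\rho\le2$.*

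*Proof.* Fix $y\in K$. The linear form

$$y'\mapsto\Omega_H(y',y)=-\sum_i\Big\langle y_i',\,y_i+2\sum_{j<i}y_j\Big\rangle_H$$

on $\prod R_i$ vanishes on $K$. It therefore equals $2\langle\sum_iy_i',v_0\rangle_H$ for some $v_0\in E$. Put $v_i=v_0+y_1+\dots+y_i$. Then $v_i+v_{i-1}\perp R_i$ and $v_i-v_{i-1}\in R_i$. Hence $v_i=S_iv_{i-1}$, and also $v_m=v_0$.

It follows that $v_0\mapsto(v_i-v_{i-1})_i$ maps the fixed space $F$ of $S_m\cdots S_1$ linearly onto $K$. Thus

$$\sum_i\dim R_i-\dim E\le\dim K\le\dim F\le\dim E,$$

which proves the first two assertions. The last follows by restricting $H$ to subspaces. ∎

When $b=0$ and each $\theta_i$ is the indicator function of a subspace, the map $u\mapsto\tilde u$ is linear. Call $H$ *unstable* if, for some such instance with $d\le2n+4$, this map has an eigenvalue $z$ with $\operatorname{Re}z>1$. Then $|1+\alpha(z-1)|>1$, so the alternating scheme has unbounded iterates for every $\alpha>0$.

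The vectors $c\in\mathbb C^m$ such that $\sum_ic_iy_i=0$ for all $y\in K$ form a subalgebra of $\mathbb C^m$ containing the constants. They are therefore the vectors constant on the classes of some partition of $\{1,\dots,m\}$. Call these classes *components*. Then $K=\bigoplus_IK_I$, where $K_I$ consists of the elements supported on the component $I$. The spaces $E_I=\sum_{i\in I}R_i$ are linearly independent.

**Lemma 4.2.** *If a penalty matrix $H$ is not unstable, then $\Omega_H$ vanishes on each $K_I\times K_I$. Consequently, some penalty matrix is area-free.*

*Proof.* The second assertion follows from the first: keep $H$ on each $E_I$ and declare these spaces mutually orthogonal.

Suppose that $\Omega_H\ne0$ on some $K_I$. By fixing the other blocks at zero, we may assume that there is only one component. Normalize, and write $\langle X,Y\rangle=\operatorname{tr}X^*Y$ for complex matrices.

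There is a complex vector $x$ with $Ax=0$ and $x^*Ux\notin\mathbb R$. Let the columns of $X^0$ be $x$ and a real basis of $\ker A$. Then $\langle X^0,UX^0\rangle=\nu_0^2$ for some $\nu_0$ with $\operatorname{Re}\nu_0>0$.

For real $\epsilon$, complex $\nu\ne0$ and a complex matrix $\Xi$, put $w=\epsilon/\nu$ and $X=X^0+w^2\Xi$. Define $F(\epsilon,\nu,\Xi)\in\mathbb C^m$ by

$$F_1=\langle X_1,(UX-G\Xi)_1\rangle-\nu^2,\qquad F_i=\langle X_i,(UX-G\Xi)_i\rangle\quad(i>1).$$

A vector $c$ is orthogonal to the range of the map $\Xi\mapsto(\langle A_iX_i^0,A\Xi\rangle)_i$ exactly when $\sum_ic_iA_iX_i^0=0$, that is, when $c$ is constant. So this range consists of all vectors with sum zero. It follows that $F(0,\nu_0,\Xi_0)=0$ for some $\Xi_0$, and that the derivative of $F$ in $(\nu,\Xi)$ at this point is onto. The real implicit function theorem gives zeros of $F$ for all small $\epsilon>0$, with $\nu\to\nu_0$.

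Let $\eta$ be a real unit vector supported in block 1, and set

$$\mathbf x=(X,\ \epsilon\eta,\ \mathrm iX,\ \mathrm i\epsilon\eta),\qquad\mathbf y=(U-w^{-2}G)\mathbf x .$$

These matrices have at most $2n+4$ columns. Since $GX^0=0$, we have $\langle\mathbf x_i,\mathbf y_i\rangle=2F_i=0$. Also $\langle\bar{\mathbf x}_i,\mathbf y_i\rangle=0$, because $1+\mathrm i^2=0$. Thus $\mathbf y_i$ is orthogonal to the real subspace

$$\mathcal X_i=\operatorname{span}\{\operatorname{Re}\mathbf x_i,\operatorname{Im}\mathbf x_i\}.$$

Let $\theta_i$ be the indicator function of $\mathcal X_i$. Put $z=1/(1-w)$ and $\lambda=-w^{-1}A\mathbf x$. Then

$$\lambda-A(z\mathbf x)=z\lambda,\qquad A^T(z\lambda)+U(z\mathbf x-\mathbf x)=zw\,\mathbf y .$$

By (2.2), $(\mathbf x,\lambda)$ is an eigenvector of $u\mapsto\tilde u$ with eigenvalue $z$. Finally, $\operatorname{Re}z=1+\epsilon\operatorname{Re}(1/\nu)+O(\epsilon^2)>1$ for small $\epsilon>0$. So $H$ is unstable. ∎

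We turn to sufficiency. Call a positive semidefinite $H$ *$\epsilon$-split* if there are matrices $P,Q$ such that

$$G=(P+Q)^T(P+Q),\qquad Z:=P^TQ-U\ \text{is symmetric},\qquad-\epsilon D\preceq Z\preceq\epsilon D.\tag{4.2}$$

In that case $D=P^TP+Q^TQ+2Z$. For $Z=0$, this is a Fejér–Riesz factorization of $D+\bar zU+zU^T$ on the unit circle. A related symmetrization of a mixing matrix appears in [20].

Sums of $\epsilon$-split forms are $\epsilon$-split, as one sees by stacking the matrices $P$ and the matrices $Q$. Pullbacks under morphisms are also $\epsilon$-split, because they change $G$, $D$ and $U$ by the same block diagonal congruence.

**Lemma 4.3.** *There is $\epsilon_m>0$, depending only on $m$, such that every $\epsilon_m$-split penalty matrix makes the alternating scheme with $\alpha=1$ convergent for $A$.*

*Proof.* Normalize and center. Assume $\|Z\|\le\epsilon\le1/4$ in operator norm. Then $\|P\|,\|Q\|\le2$ and $\|x\|^2\le2(\|Px\|^2+\|Qx\|^2)$. For $k\ge1$, put

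$$\delta^k=x^k-x^{k-1},\qquad e^k=Px^k+Qx^{k-1},\qquad p^k=A^T\lambda^k+U\delta^k\in\partial\theta(x^k).$$

Monotonicity gives

$$0\le2\langle x^k,p^k\rangle=\|\lambda^{k-1}\|^2-\|\lambda^k\|^2-\|x^k\|^2-2\langle x^k,Ux^{k-1}\rangle .$$

Insert $I=P^TP+Q^TQ+2Z$ and $U=P^TQ-Z$. With $\Psi_k=\|\lambda^k\|^2+\|Qx^k\|^2+\langle x^k,Zx^k\rangle$, we obtain

$$\Psi_k+\|e^k\|^2\le\Psi_{k-1}-\langle\delta^k,Z\delta^k\rangle.\tag{4.3}$$

To control $\delta^k$, set

$$g^k=x^k+Ux^{k-1}+U^Tx^{k+1}=P^Te^k+Q^Te^{k+1}+Z(\delta^k-\delta^{k+1}).$$

Then

$$p^{k+1}-p^k=-Gx^{k+1}+U(\delta^{k+1}-\delta^k)=-(g^k+\delta^{k+1}+2U\delta^k).$$

Each $\partial\theta_i$ is monotone and each block of $U$ has operator norm at most one. Hence

$$\|\delta_i^{k+1}\|\le\|g^k\|+2\sum_{j>i}\|\delta_j^k\|.\tag{4.4}$$

Fix $L\ge1$, and let $a^2=\sum_{k=1}^L\|\delta^k\|^2$ and $s^2=\sum_{k=1}^L\|e^k\|^2$. Take $\ell^2$-norms in (4.4) over $1\le k<L$, and use backward induction on $i$. This gives

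$$a\le3^m\big(\|\delta^1\|+4s+2\epsilon a\big).$$

For small $\epsilon$, the last term is absorbed on the left. Since $Px^L=e^L-Qx^L+Q\delta^L$, it follows that

$$\|x^L\|^2+a^2\le C\big(\|Qx^L\|^2+s^2+\|\delta^1\|^2\big),$$

with $C$ depending only on $m$. Summing (4.3) gives

$$\|\lambda^L\|^2+\|Qx^L\|^2+s^2\le\Psi_0+\epsilon\big(\|x^L\|^2+a^2\big).$$

If also $\epsilon C\le1/2$, these two inequalities imply

$$\|u^L\|^2+a^2+s^2\le C'\big(\|u^0\|^2+\|\delta^1\|^2\big),\tag{4.5}$$

where $C'$ depends only on $m$.

Thus $\{u^k\}$ is bounded, $\delta^k\to0$, and $\|Ax^k\|=\|e^k+Q\delta^k\|\to0$. Some subsequence $u^{k_j}$ therefore converges to a KKT point. Center there and apply (4.5) to the iteration started at $u^{k_j}$. The right side tends to zero as $j\to\infty$, so the whole sequence converges. ∎

Now let $m=4$. A *model* is an arrangement of four lines in the Euclidean plane, not all equal, whose angles satisfy

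$$\phi_1+\phi_3\equiv\phi_2+\phi_4\pmod\pi .$$

No three lines of a model coincide.

**Lemma 4.4.** *For every $\epsilon>0$, each model has an $\epsilon$-split inner product.*

*Proof.* After a rotation, the lines are spanned by unit vectors

$$A_1=\binom{\xi_1}{\eta_1},\quad A_2=\binom{\xi_2}{\eta_2},\quad A_3=\binom{\xi_1}{-\eta_1},\quad A_4=\binom{\xi_2}{-\eta_2}.$$

Stretching an axis and rescaling the vectors preserves this form. Put $p=A_1^TA_2=A_3^TA_4$ and $q=A_2^TA_3=A_1^TA_4$.

If $\xi_1\xi_2\eta_1\eta_2\ne0$, a stretch achieves $|\xi_1\xi_2|=|\eta_1\eta_2|$, so that $p=0$ or $q=0$. Otherwise one of the pairs $(A_1,A_3)$, $(A_2,A_4)$ lies on a coordinate axis, and the other pair does not lie on that axis. Stretching the other axis then makes $p\to0$ and $AA^T\to2I$. We verify (4.2) for the Euclidean inner product in the stretched coordinates.

If $q=0$, then $\Pi_1+\Pi_4=I$. The matrices

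$$P=(A_1,\Pi_4A_2,\Pi_4A_3,0),\qquad Q=(0,\Pi_1A_2,\Pi_1A_3,A_4)$$

satisfy $P+Q=A$ and $P^TQ=U$.

In the remaining cases, let $P_0=(A_1,A_2,0,0)$ and $Q_0=(0,0,A_3,A_4)$. Then $U=P_0^TQ_0+pM$, where the only nonzero entries of $M$ are $M_{12}=M_{34}=1$. The orthogonal matrix $J=M-M^T$ satisfies $AJA^T=0$. So the projection $\Pi$ onto the two-dimensional row space of $A$ satisfies $\Pi J+J\Pi=J$. Put

$$B=p(AA^T)^{-1}AJ,\qquad P=P_0-B,\qquad Q=Q_0+B.$$

Then $P+Q=A$, and $Z=P^TQ-U$ satisfies

$$Z-Z^T=A^TB-B^TA-pJ=0 .$$

Finally, $Z=0$ if $p=0$, and $Z\to0$ in the limiting case. ∎

The next lemma is in the spirit of the four subspace theory of Gelfand and Ponomarev [8], whose defect is $-\Delta$ below. We give a direct proof.

**Lemma 4.5.** *Suppose that $\mathcal E=(E;R_1,\dots,R_4)$ has density less than $2$, or has an area-free inner product. Then finitely many morphisms from $\mathcal E$ to models have common kernel $\{0\}$.*

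*Proof.* *Step 1: counting morphisms.* Let $X$ be a model whose lines have normals $\nu_i$. The space $\operatorname{Hom}(\mathcal E,X)$ of morphisms is the kernel of

$$\operatorname{Lin}(E,\mathbb R^2)\to\prod_iR_i^*,\qquad C\mapsto(\nu_i^TC|_{R_i})_i.\tag{4.6}$$

The cokernel of (4.6) is dual to

$$\operatorname{Rel}(\mathcal E,X)=\Big\{y\in\prod_iR_i\ \Big|\ \sum_i\nu_i\otimes y_i=0\Big\}.$$

Therefore

$$\dim\operatorname{Hom}(\mathcal E,X)-\dim\operatorname{Rel}(\mathcal E,X)=\Delta(\mathcal E):=2\dim E-\sum_i\dim R_i.\tag{4.7}$$

For $t>0$, let $X_t$ be the model spanned by $(1,0)$, $(0,1)$, $(1,t)$, $(-t,1)$. Write $[ij]=\det(\nu_i,\nu_j)$. Eliminating $y_1$ and $y_2$ shows that $\operatorname{Rel}(X_t,X)\neq0$ only if

$$[13][24]+t^2[14][23]=0.$$

If both coefficients vanished, three lines of $X$ would coincide. Hence $\operatorname{Rel}(X_t,X)=0$ for all large $t$.

*Step 2: the subspace missed by the $X_t$.* The common kernel of all morphisms $\mathcal E\to X_t$ with $t>\tau$ increases with $\tau$. It therefore equals a fixed subspace $N$ for all large $\tau$. Put

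$$\mathcal N=(N;N\cap R_i),\qquad\mathcal Q=\big(E/N;(R_i+N)/N\big).$$

For every large $\tau$, there is an injective morphism from $\mathcal Q$ to a finite direct sum of models $X_t$ with $t>\tau$. By Step 1,

$$\operatorname{Rel}(\mathcal Q,X)=0\quad\text{for every model }X.\tag{4.8}$$

For large $t$, (4.7) now gives

$$\Delta(\mathcal E)\le\dim\operatorname{Hom}(\mathcal E,X_t)=\dim\operatorname{Hom}(\mathcal Q,X_t)=\Delta(\mathcal Q).$$

Since $\Delta(\mathcal E)=\Delta(\mathcal N)+\Delta(\mathcal Q)$, we obtain $\Delta(\mathcal N)\le0$. If the density is less than $2$, this forces $N=\{0\}$, and we are done.

*Step 3: decomposing $N$.* Otherwise restrict an area-free inner product to $N$. By Lemma 4.1, the reflections of $\mathcal N$ satisfy $S_4S_3S_2S_1=I$. Set

$$W_1=S_2S_1=S_3S_4,\qquad W_2=S_3S_2=S_4S_1 .$$

Then $W_1W_2=S_3S_1=W_2W_1$ and $S_2W_jS_2=W_j^{-1}$. The antilinear involution $v\mapsto S_2\bar v$ thus preserves each joint complex eigenspace of $W_1,W_2$. Choose a joint eigenvector with $S_2v=\bar v$. The span of $\operatorname{Re}v$ and $\operatorname{Im}v$ is invariant under every $S_i$, and so is its orthogonal complement. By induction, $N$ is an orthogonal sum of such lines and planes. The projections onto them are morphisms.

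On each such plane, $\det W_j=1$ and $\det S_2=-1$. So every $S_i$ has determinant $-1$ there, and the plane meets every $R_i$ in a line. The identity $S_4S_3S_2S_1=I$ is exactly the angle relation of a model. The four lines are not all equal, since the density is at most $2$.

For the same reason, a one-dimensional summand lies in at most two of the $R_i$. It embeds in a model with two lines on each coordinate axis. Hence morphisms from $\mathcal N$ to models have common kernel $\{0\}$.

*Step 4: extending to $E$.* Extend a morphism $\mathcal N\to X$ to a linear map $C_1:E\to\mathbb R^2$. The functionals $\nu_i^TC_1|_{R_i}$ vanish on $N\cap R_i$, so they descend to $\mathcal Q$. By (4.8), the map (4.6) for $\mathcal Q$ is onto. Thus the same functionals arise from a linear map $C_2$ that vanishes on $N$. Then $C_1-C_2$ is a morphism extending the given one. These extensions and the morphisms of Step 2 have common kernel $\{0\}$, and finitely many of them suffice. ∎

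We can now state the second main result.

**Theorem 4.1.** *Consider the following properties of $A$, with matrix variables allowed in (1.1).*

1. *Some penalty matrix makes the alternating scheme with $\alpha=1$ convergent for $A$.*
2. *Some penalty matrix and some $\alpha>0$ make the alternating scheme convergent for $A$.*
3. *The linear system (4.1) has a positive definite solution $H$.*

*For every $m$, we have $(1)\Rightarrow(2)\Rightarrow(3)\Rightarrow\rho\le2$. For $m\le4$, the three properties are equivalent, and they hold whenever $\rho<2$.*

*Proof.* The implications for general $m$ follow from Lemmas 4.2 and 4.1.

Let $m\le4$, adding zero subspaces if necessary, and assume (3) or $\rho<2$. Take morphisms $C_j$ from Lemma 4.5. Lemma 4.4 gives $\epsilon_m$-split inner products $H_j$ on their targets. Then $H=\sum_jC_j^TH_jC_j$ is positive definite and $\epsilon_m$-split. Lemma 4.3 gives (1). ∎

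*Remark 4.1.* The penalty in (1) is the one constructed in the proof. We do not claim that every positive definite solution of (4.1) works.

## 5. Examples and the case of five or more blocks

### 5.1. A four-block family

At $\rho=2$, the density does not decide the question. For $T\in\mathbb R^{p\times p}$, consider the constraints

$$x_1+x_3+x_4=b_1,\qquad x_2+x_3+Tx_4=b_2.\tag{5.1}$$

Here $n=2l$ and $R_1\cap R_3=R_2\cap R_4=\{0\}$, so $\rho=2$ for every $T$.

**Proposition 5.1.** *The constraints (5.1) have property (1) of Theorem 4.1 if and only if $T$ is diagonalizable over $\mathbb R$ and has no eigenvalue in $[0,1]$.*

*Proof.* Write

$$H=\begin{pmatrix}H_1&H_0\\H_0^T&H_2\end{pmatrix}.$$

On $K$ we have $y_1+y_2=-(y_3+y_4)$. So $H$ is area-free exactly when $\langle y_1,y_2'\rangle_H+\langle y_3,y_4'\rangle_H$ is a symmetric form on $K$. In the coordinates $(x_3,x_4)$, this means that

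$$H_0\ \text{and}\ H_0T\ \text{are symmetric},\qquad H_1=-(2H_0+H_2)T.$$

If $H\succ0$ satisfies these conditions, then $H_2T$ is symmetric, so $T$ is diagonalizable over $\mathbb R$. If $Tv=tv$ with $v\neq0$, and $h_j=v^TH_jv$, then

$$0<h_1h_2-h_0^2=h_2^2\,t(t-1)-(h_0+th_2)^2 .$$

Hence $t\notin[0,1]$.

Conversely, change bases so that $T$ is diagonal. Take $H_2=I$, $H_0=-T$ and $H_1=2T^2-T$. The Schur complement $T^2-T$ is positive definite. Theorem 4.1 now gives both directions. ∎

### 5.2. Five or more blocks

**Theorem 5.1.** *Let $m\ge5$. For each of the following conditions, there is an $A$ with $m$ blocks that satisfies it and for which every penalty matrix is unstable:*

(a) *$\rho=m/(m-2)<2$;*

(b) *the system (4.1) has a positive definite solution.*

*In both cases property (2) of Theorem 4.1 fails.*

*Proof of (a).* Take $n_i=1$, and let $A$ be the matrix of second differences $x_{i-1}-2x_i+x_{i+1}$, $1<i<m$. Its kernel consists of the affine sequences. A nonzero affine sequence has at most one zero, so any $m-2$ columns are independent. Hence $\rho=m/(m-2)$.

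For the kernel vectors $x=(1,\dots,1)$ and $x'=(1,2,\dots,m)$, every $H\succ0$ gives

$$\Omega_H(x,x')=\sum_{i<j}(j-i)\langle A_i,A_j\rangle_H=-\sum_{r=1}^{m-1}\|A_1+\dots+A_r\|_H^2<0 .$$

No penalty is area-free, so Lemma 4.2 applies.

*Proof of (b).* It suffices to treat $m=5$. Further blocks can be appended with equations of their own, and then fixed at zero in the unstable instances.

*Step 1: a symmetric family.* Let $\zeta=e^{2\pi\mathrm i/5}$ and

$$E=\{v\in\mathbb C^{\mathbb Z_5}\mid v_{-a}=\bar v_a\}\cong\mathbb R^5 .$$

For real $t$, put $\tau_0=0$, $\tau_{\pm1}=\pm1$ and $\tau_{\pm2}=\pm t$. Define injective maps $A_j(t):\mathbb R^2\to E$ by

$$\big(A_j(t)(\xi,\eta)\big)_a=\zeta^{aj}(\xi+\mathrm i\tau_a\eta),\qquad j=1,\dots,5.$$

The map $W=\operatorname{diag}(\zeta^a)$ permutes their ranges cyclically. By Fourier inversion, $A(t)$ is onto, so $\dim K=5$. The partition into components is invariant under a 5-cycle, and $K\ne\{0\}$. Hence there is only one component.

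The complexification of $K$ has the basis $y^{(b)}$, $b\in\mathbb Z_5$, where

$$(y_j^{(b)})_a=\zeta^{(a-b)j}(\tau_a-\tau_b).$$

These are eigenvectors of the shift $(y_j)_j\mapsto(Wy_{j-1})_j$, with the distinct eigenvalues $\zeta^b$.

*Step 2: its area-free forms.* On $K$, the form $\Omega_H$ is unchanged by a cyclic relabeling of the blocks, because $\sum y_j=\sum y_j'=0$. Averaging an area-free form over the powers of $W$ therefore gives an area-free form. The $W$-invariant forms are $\sum_ah_a|v_a|^2$ with $h_{-a}=h_a$.

For an invariant form, the sesquilinear extension of $\Omega_H$ is diagonal in the basis $y^{(b)}$. For $r\not\equiv0\pmod 5$,

$$\operatorname{Im}\sum_{j<j'}\zeta^{r(j'-j)}=\tfrac52\cot(\pi r/5).$$

So the form is area-free exactly when

$$\sum_{a\ne b}h_a(\tau_a-\tau_b)^2\cot\frac{\pi(a-b)}5=0\qquad(b\in\mathbb Z_5).$$

By symmetry, only $b=1,2$ impose conditions. Put

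$$\kappa=\frac{\cot(2\pi/5)}{\cot(\pi/5)}=\sqrt5-2,\qquad\varphi_\pm(t)=(t-1)^2\pm\kappa(t+1)^2 .$$

The two conditions are $h_0+4\kappa h_1=\varphi_+h_2$ and $\kappa t^2h_0+\varphi_-h_1=4t^2h_2$. Equivalently,

$$h_0=\varphi_+h_2-4\kappa h_1,\qquad(\varphi_--4\kappa^2t^2)h_1=t^2(4-\kappa\varphi_+)h_2.\tag{5.2}$$

At $t=-3$, the identity $\kappa^2+4\kappa=1$ gives $\kappa\varphi_+=4$. At the same point, $\varphi_--4\kappa^2t^2=16-4\kappa-36\kappa^2>0$ and $\varphi_+'<0$. Two conclusions follow. For $t$ slightly greater than $-3$, (5.2) has a positive solution, so $A(t)$ satisfies (b). At $t=-3$, every solution has $h_1=0$.

*Step 3: instability.* We claim that every penalty is unstable when $t>-3$ is close enough to $-3$. Suppose not. Then there are $t_r\downarrow-3$ and penalties $H_r$ that are not unstable for $A(t_r)$. Multiplying $H_r$ by a positive scalar only rescales the multiplier in instances with subspace constraints. So we may assume that $\|H_r\|=1$ and $H_r\to H_*\ne0$.

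By Lemma 4.2, each $H_r$ is area-free. Since the basis of $K$ is continuous in $t$, the semidefinite form $H_*$ is area-free for $A(-3)$. Its average has $h_1=0$. Hence $H_*$ annihilates the plane $\{v\in E\mid v_0=v_{\pm2}=0\}$.

In the three-dimensional quotient by this plane, the ranges become five planes. They are distinct, since they meet $\{v_0=0\}$ in the distinct lines $v_2\in\mathrm i\zeta^{2j}\mathbb R$. Let $C=H_*^{1/2}$. According as $\operatorname{rank}C$ is $3$, $2$ or $1$, the sum $\sum_j\dim CR_j$ is at least $10$, $5$ or $4$. In every case it exceeds $2\operatorname{rank}C$.

Choose $B_j$ so that the columns of $A_j'=CA_j(-3)B_j$ form a basis of $CR_j$. Blocks with $CR_j=\{0\}$ are fixed at zero. The density of $A'$ exceeds $2$. By Lemmas 4.1 and 4.2, the penalty $I$ is unstable for $A'$, with certain subspaces $\mathcal X_j'$.

For these fixed subspaces, the matrix of $u\mapsto\tilde u$ depends continuously on blocks of full column rank. For large $r$, it therefore still has an eigenvalue with real part greater than one when $A_j'$ is replaced by $H_r^{1/2}A_j(t_r)B_j$. Substituting $x_j=B_jx_j'$ and $\lambda=H_r^{1/2}\lambda'$ turns this into the scheme for $A(t_r)$ with penalty $H_r$ and subspaces $B_j\mathcal X_j'$. Thus $H_r$ is unstable, a contradiction. ∎

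*Remark 5.1.* For the second differences with $m\ge9$, we have $\rho<4/3$. By Theorem 3.1, a suitable penalty makes the parallel scheme convergent with $\alpha=1$. No penalty and no step do this for the alternating scheme.

### 5.3. Penalties that couple the columns

So far $H$ has acted on each of the $d$ columns in the same way. The negative results persist without this restriction.

**Proposition 5.2.** *Suppose that every penalty matrix is unstable for $A$. If $d$ is large enough in terms of $l$ and $n$, then the following holds for the blocks $I_d\otimes A_i$ with vector variables. For every penalty matrix of order $ld$ and every $\alpha>0$, the alternating scheme has unbounded iterates on some instance.*

*Proof.* We use Tverberg's theorem [17]: any $(r-1)(s+1)+1$ points of $\mathbb R^s$ can be partitioned into $r$ classes whose convex hulls have a common point. Take $r=2n+4$, $s=l^2$ and $M=(r-1)(s+1)+1$, and let $d>l^2M$.

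Regard the given penalty as an inner product on $\mathbb R^{l\times d}$. Choose nonzero $f_1,\dots,f_M\in\mathbb R^d$ successively so that the spaces $\mathbb R^lf_a^T$ are mutually orthogonal. This is possible because each earlier vector imposes at most $l^2$ linear conditions. Let $H_a$ be the inner product on $\mathbb R^l$ induced by $v\mapsto vf_a^T$.

Tverberg's theorem gives classes $I_1,\dots,I_r$ and convex weights $\mu_a$ such that $H=\sum_{a\in I_j}\mu_aH_a$ is independent of $j$. Put $g_j=\sum_{a\in I_j}\sqrt{\mu_a}\,f_a$. Then

$$\Big\|\sum_jv_jg_j^T\Big\|^2=\sum_j\|v_j\|_H^2 .$$

Restricting the rows of each $x_i$ to the span of the $g_j$ thus reproduces the scheme with penalty $H$ on $r$ columns. That penalty is unstable by assumption. ∎

## 6. Conclusions

For the parallel scheme, the density (1.5) determines exactly which constant steps a penalty matrix can make safe. For the alternating scheme with matrix variables, positive definite solvability of (4.1) is always necessary. It is sufficient for all $A$ precisely when there are at most four blocks. An exact criterion for five or more blocks remains open.

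These results concern convergence and make no claim about running time. The penalties may be dense or ill-conditioned. When $n_i>1$, they may also destroy closed-form solutions of the subproblems.
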